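\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[4]
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\Fopt}{F^{\star}}
\newcommand{\Frel}{F^{\rm rel}}

\begin{document}
\title{Collision-Free Scheduling over Many Shared Channels: A Worst-Case Approximation Threshold for Well-Conditioned Plants of Bounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $N$ linear plants receive their inputs over $z$ shared channels, a collision-free schedule must be chosen together with the inputs. In this article, we ask how closely the best finite-horizon quadratic cost, with transmission penalties, can be approached in polynomial time. We consider well-conditioned plants of bounded order, with spectral radius at most $\rho>1$ and controllability index at most $\nu\geq2$, and let $z$ grow. Let $H$ be the smaller of the horizon and an explicit multiple of $N/z$, and put $h=4H\ln\rho\ln\nu/\ln^2z$. We give a polynomial-time algorithm that uses no additional channel. Its approximation ratio tends to one when $h$ is bounded away from one from below, and is at most $z^{(h-1)/2+o(h)}$ when $h\geq1$. For $\nu\geq4$, rational $\rho$ and a large enough conditioning bound, both the threshold and the exponent are sharp in the worst case over instances with the given $H$ and $z$. They are attained by the Lagrangian duality gap, and no polynomial-time algorithm improves on them under the exponential time hypothesis. The transition occurs when $z$ is of order $N/\ln^2N$.
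\end{abstract}

\section{Introduction}
A shared network lets many control loops use a small number of channels, but it can serve only a few of them in each time slot. Zhong et al.~\cite{zhong} recently formulated the resulting design problem for vector plants. Inputs and transmission times are chosen to minimize a quadratic cost plus a transmission penalty, with at most $z$ transmissions per slot. Their method reaches a stationary point of a surrogate problem. This leaves open whether a schedule close to the \emph{global} optimum can be computed, and whether scheduling over time can be separated from scheduling over controllers without loss.

\subsubsection{Scheduling a Single Plant}
Shi et al.~\cite{shi} studied linear quadratic control with a limited number of transmissions. Nishida and Okano~\cite{nishida} analyzed a greedy method, and Jiao et al.~\cite{jiao} analyzed a convex relaxation of actuator scheduling. Both obtained bounds that depend on the instance. Further results are surveyed in~\cite{survey}. These works do not address competition among many plants.

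\subsubsection{Scheduling Many Plants}
Xu et al.~\cite{xu} treated the quadratic cost for scalar plants. For vector plants, there are sufficient conditions for stabilization~\cite{kundu} and for steering all states to zero~\cite{dasgupta}. Hashemi and Maity~\cite{hashemi} treated a stochastic, sensor-side problem by mixed-integer programming and by a heuristic. None of these gives a polynomial-time approximation guarantee for the problem of~\cite{zhong}.

\subsubsection{Duality Gaps and Hardness}
Pricing the slots decouples the plants, as in Whittle's relaxation~\cite{whittle}. The duality gap of a separable problem is small when it has many subsystems~\cite{aubin}, and Vujanic et al.~\cite{vujanic} recover feasible solutions by tightening the shared constraints. However, these estimates scale with the range of a subsystem's cost. For an unstable plant, this range is exponential in the horizon, so the estimates are informative only for horizons of order $\ln N$. On the negative side, actuator and sensor selection are hard to approximate when the state dimension grows~\cite{olshevsky,ye}. This does not settle the case of many small plants.

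\begin{table}[!t]
\small\centering
\caption{Guarantees in the closest works.}\label{tb:summary}
\begin{tabular}{lll}
\hline
Work & Setting & Guarantee\\ \hline
\cite{nishida,jiao} & One plant & Instance-dependent bound\\
\cite{kundu,dasgupta} & Many plants & Stability or reachability\\
\cite{aubin,vujanic} & Separable programs & Gap via cost range\\
\cite{zhong} & Many plants & Stationary point\\
This article & Many plants & Global ratio, sharp if $\nu\geq4$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tb:summary} compares these works. We consider well-conditioned plants of bounded order (Assumption~\ref{as:class}), with arbitrary initial states and penalties. We show that for large $z$ the problem changes character when the length $H$ of the congested period crosses
\begin{equation}\label{eq:Hstar}
H^\star\triangleq\frac{\ln^2z}{4\ln\rho\,\ln\nu},
\end{equation}
where $\rho>1$ bounds the spectral radii and $\nu\geq2$ bounds the controllability indices. With $h=H/H^\star$, the contributions are:
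\begin{enumerate}
\item We give a polynomial-time algorithm whose output is collision-free. Its cost exceeds the Lagrangian lower bound by a factor $1+z^{-\Omega(1)}$ if $h$ is bounded away from one from below, and by at most $z^{(h-1)/2+o(h)}$ if $h\geq1$ (Theorem~\ref{thm:upper}).
\item For $\nu\geq4$ and rational $\rho$, we prove matching lower bounds using copies of one fixed plant (Theorem~\ref{thm:lower}). The bound on the duality gap is unconditional. The bound on algorithms assumes the exponential time hypothesis (ETH), or only ${\rm P}\neq{\rm NP}$ when $z$ is polynomial in the horizon.
\end{enumerate}
Both bounds come from one mechanism, a chain reaction of displaced transmissions.

\emph{Notations:} The transpose of $A$ is $A'$, the Euclidean and spectral norms are $\|\cdot\|$, and $\preceq$ is the semidefinite order. Intervals of slots contain integers only. The letter $C$ denotes positive constants that depend only on the parameters $n,\nu,\rho,\kappa$ of Assumption~\ref{as:class} and may change between occurrences. Polynomial time means polynomial in the horizon and the length of the rational input, with these parameters fixed. ETH states that, for some $s>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{sv})$.

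\section{Problem Formulation}
\subsection{System Model}
Following~\cite{zhong}, plant $i\in\{1,\dots,N\}$ evolves from a known initial state according to
\begin{equation*}
x_{k+1,i}=A_ix_{k,i}+\zeta_{k,i}B_iu_{k,i},\qquad k\in[0,T),
\end{equation*}
where $\zeta_{k,i}\in\{0,1\}$ indicates a transmission. Let $S_i=\{k:\zeta_{k,i}=1\}$. For $S\subseteq[0,T)$, let $J_i(S)$ be the minimum of
\begin{equation*}
\sum_{k=0}^{T}x_{k,i}'Q_ix_{k,i}+\sum_{k\in S}u_{k,i}'R_iu_{k,i}
\end{equation*}
over inputs supported on $S$. Put $f_i(S)=J_i(S)+\alpha_i|S|$, where $\alpha_i\geq0$. The problem of~\cite{zhong} is
\begin{equation}\label{eq:pb}
\begin{aligned}
\Fopt\triangleq\min_{S_1,\dots,S_N}&\quad\sum_{i=1}^Nf_i(S_i)\\
{\rm s.t.}&\quad|\{i:k\in S_i\}|\leq z,\quad k\in[0,T).
\end{aligned}
\end{equation}
An algorithm has \emph{ratio} $r$ if it returns a feasible schedule of cost at most $r\Fopt$. We drop the index $i$ when discussing one plant.

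\begin{assumption}\label{as:class}
Integers $2\leq\nu\leq n$ and reals $\rho>1$, $\kappa\geq1$ are fixed. Each plant has at most $n$ states and at most $n$ inputs, and its spectral radius is at most $\rho$. Moreover, $\|A\|,\|B\|\leq\kappa$, the eigenvalues of $Q$ and $R$ lie in $[\kappa^{-1},\kappa]$, and
\begin{equation*}
\sum_{j=0}^{\nu-1}A^jBB'(A')^j\succeq\kappa^{-1}I.
\end{equation*}
\end{assumption}

\begin{remark}\label{rk:burst}
We use two consequences. First, the Schur form gives $\|A^k\|\leq C(k+1)^n\rho^k$. Second, $\nu$ consecutive transmissions can steer any state $x$ to zero at quadratic cost at most $C\|x\|^2$. We call this a \emph{burst}. The cost bound also holds if the horizon cuts the burst short. Unlike~\cite{zhong}, we require $Q_i$ to be positive definite. The initial states, the penalties, $N$ and $T$ are unrestricted.
\end{remark}

\subsection{Reformulation}
A \emph{fractional schedule} assigns a random set $S_i$ to each plant. Its cost is $\sum_i\mathbb{E}f_i(S_i)$, and its \emph{load} in slot $k$ is $\sum_i\mathbb{P}(k\in S_i)$. It is \emph{$K$-sparse} if $|S_i|\leq K$ always. Let $\Frel$ be the least cost of a fractional schedule with all loads at most $z$. Then $\Frel\leq\Fopt$, and linear programming duality gives
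\begin{equation*}
\Frel=\max_{\pi\geq0}\Big\{\sum_{i}\min_S\Big[f_i(S)+\sum_{k\in S}\pi_k\Big]-z\sum_k\pi_k\Big\}.
\end{equation*}
Thus $\Frel$ is the best bound obtainable when the network posts slot prices and every plant schedules itself over time. The quotient $\Fopt/\Frel$ measures how far this separation is from being exact.

With $H^\star$ as in~\eqref{eq:Hstar}, define the \emph{congestion length} and its normalized value by
\begin{equation}\label{eq:H}
H\triangleq\min\Big\{T,\ \nu\Big\lceil\frac{(2n+1)N}{z}\Big\rceil\Big\},\qquad h\triangleq\frac{H}{H^\star}.
\end{equation}

\section{Methodology}
\subsection{Tightening and Rounding}
We withhold $K$ of the $z$ channels, optimize over $K$-sparse fractional schedules, and use the withheld channels to round. This outline follows~\cite{vujanic}. The main difficulty, treated in Section~\ref{sec:analysis}, is to determine what withholding a channel costs.

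\subsubsection{Development of the Relaxation Step}
The \emph{window cost} of a trajectory on $[t,t+\ell]$ is the sum of its state costs at times $t,\dots,t+\ell$ and its input costs in slots $[t,t+\ell)$.

\begin{lemma}\label{lemma:sparse}
For each plant, each $\ell\geq1$ and each $S\subseteq[t,t+\ell)$, there is $\tilde S\subseteq S$ with $|\tilde S|\leq n$ such that the following holds. Every trajectory on $[t,t+\ell]$ with inputs supported on $S$ can be replaced by one with inputs supported on $\tilde S$, the same end points, and at most $C\ell^C$ times the window cost.
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:sparse}.
\end{proof}

\begin{lemma}\label{lemma:lp}
Let $\delta\in(0,1)$ be rational. Suppose that some $K$-sparse fractional schedule has loads at most $z-K$ and cost $F$. Then such a schedule, with cost at most $e^{2\delta}F$ and explicitly listed support, can be computed in time polynomial in the input length, $T$ and $1/\delta$.
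\end{lemma}
\begin{proof}
See Appendix~\ref{apx:lp}.
\end{proof}

\begin{remark}
Merging nearby Riccati matrices is a known device~\cite{lincoln,vitus}. Lemma~\ref{lemma:sparse} keeps the number of surviving matrices polynomial, although their norms may be exponential. Normalizing by a few selected vectors is also used in fixed-dimensional experimental design~\cite{brown}.
\end{remark}

\subsubsection{Development of the Rounding Step}
The next lemma is the classical rounding argument of~\cite{beck,karp}, with the cost carried along.

\begin{lemma}\label{lemma:round}
An explicitly listed $K$-sparse fractional schedule with loads at most $z-K$, where $K\geq1$, can be turned in polynomial time into a feasible solution of~\eqref{eq:pb} of no greater cost.
\end{lemma}
\begin{proof}
Write $y_{i,S}=\mathbb{P}(S_i=S)$, and call a variable floating if it lies in $(0,1)$. Suppose that $v>0$ variables float and that they belong to $w$ plants. Then $v>w$, and the sum of $1-y_{i,S}$ over floating variables is $v-w$. Call slot $k$ critical if the part of this sum with $k\in S$ exceeds $K$. By sparsity, fewer than $v-w$ slots are critical.

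Hence some nonzero change of the floating variables preserves the $w$ total probabilities and all critical loads. Choose its sign so that the cost does not increase, move until a variable reaches $0$ or $1$, and repeat. The load of a slot is unchanged until the slot is first non-critical. From then on it rises by at most $K$ in total, because each floating variable can rise by at most $1-y_{i,S}$.
\end{proof}

Algorithm~\ref{alg} combines the two steps.

\begin{algorithm}
\caption{Tightening and rounding.}\label{alg}
\DontPrintSemicolon
\KwData{an instance of~\eqref{eq:pb}, a fixed rational $\epsilon\in(0,1/4]$}
\KwResult{a collision-free schedule and its inputs}
$K\gets\lceil z^{\epsilon/10}\rceil$ and $\delta\gets1/z$\;
compute a fractional schedule by Lemma~\ref{lemma:lp}\;
round it by Lemma~\ref{lemma:round}\;
compute the optimal inputs for the resulting sets by the Riccati recursion\;
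\end{algorithm}

\subsubsection{Chain Reaction}
The following picture explains~\eqref{eq:Hstar}. It is not used as a proof.
\begin{itemize}
\item \emph{Multiplication}: One well-timed transmission may bring a plant to rest. If the plant loses that slot, it may need $\nu$ later ones, which it takes from $\nu$ other plants. After $j$ generations, a fraction $\nu^j/z$ of the traffic is displaced.
\item \emph{Delay}: Waiting $d$ slots multiplies a plant's cost by about $\rho^{2d}$. Generation $j$ can therefore wait $\ln(z/\nu^j)/(2\ln\rho)$ slots before it affects the total cost.
\end{itemize}
Summing these delays over the $\log_\nu z$ available generations gives $H^\star$ to leading order. If the congestion lasts longer, each generation must wait longer, and the cost rises.

\subsection{Theoretical Analysis}\label{sec:analysis}
We first show that transmissions can be confined to $H$ slots at a polynomial loss, or made sparse at a small loss.

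\begin{lemma}\label{lemma:short}
There are fractional schedules with loads at most $z$ of each of the following kinds:
\begin{enumerate}
\item[(a)] $2n$-sparse, using only slots in $[0,H)$, and of cost at most $CH^C\Frel$;
\item[(b)] for any integer $K_0\geq1$, $(K_0+H+2n)$-sparse and of cost at most $(1+CH^C/K_0)\Frel$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:short}.
\end{proof}

Next we free capacity by a controlled chain reaction with $G$ generations. Put $\tau\triangleq\ln\nu/(2\ln\rho)$, so that $\rho^{2\tau}=\nu$.

\begin{lemma}\label{lemma:free}
Let an integer $G\geq2$ and a real $D\geq0$ satisfy
\begin{equation}\label{eq:cover}
(G-1)(D+\tau G/2)\geq H.
\end{equation}
Then there is a $3n$-sparse fractional schedule with loads at most $z-z\nu^{-G}/(CG)$ and cost at most $C(H+D+G)^C\rho^{2D}\Frel$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:free}.
\end{proof}

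\begin{thm}\label{thm:upper}
Under Assumption~\ref{as:class}, for every rational $\epsilon\in(0,1/4]$ there is $z_0=z_0(n,\nu,\rho,\kappa,\epsilon)$ with the following property. For $z\geq z_0$, Algorithm~\ref{alg} runs in polynomial time and returns a feasible solution of~\eqref{eq:pb} of cost at most
\begin{equation*}
\begin{cases}
(1+z^{-\epsilon/20})\,\Frel,&\text{if }h\leq1-\epsilon;\\
z^{(h-1)/2+\epsilon h}\,\Frel,&\text{if }h>1-\epsilon.
\end{cases}
\end{equation*}
\end{thm}
\begin{proof}
See Appendix~\ref{apx:upper}.
\end{proof}
Since $\Frel\leq\Fopt$, the theorem bounds both the ratio of the algorithm and the duality gap.

\section{Case Study: A Matching Lower Bound}
In this section, $\nu\geq4$ and $\rho$ is rational. Let $U$ be the $\nu\times\nu$ upper Jordan block with eigenvalue one. All plants have
\begin{equation}\label{eq:plant}
A=\rho U,\quad B=[0,\dots,0,1]',\quad Q=I,\quad R=1,
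\end{equation}
and $\alpha_i=0$. They satisfy Assumption~\ref{as:class} once $\kappa$ is large enough in terms of $\nu$ and $\rho$, which we assume. Only their initial states differ.

\subsection{Construction}
Take a graph with $m$ vertices and maximum degree at most three, and an integer $0\leq q\leq m$. Put
\begin{equation*}
M\triangleq\nu m-(\nu-3)q\geq3m,
\end{equation*}
and let $T>M$. Give each edge its own slot in $[0,M)$. The \emph{triple} of a vertex consists of the slots of its edges, completed to three by private slots in $[0,M)$. Two triples meet exactly when their vertices are adjacent. With $w_k\triangleq U^{-(k+1)}B$, create the following plants.
\begin{itemize}
\item \textbf{Slot plants}: For each $k<M$ there are $z-1$ plants, and for each $k\in[M,T)$ there are $z$ plants, with $x_0=\rho^{-(k+1)}w_k$. Their designated slot is $k$.
\item \textbf{Vertex plants}: For each triple $\{k_1,k_2,k_3\}$ there is one plant with
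$x_0=\rho^{-M}(w_{k_1}+T^{\nu}w_{k_2}+T^{2\nu}w_{k_3})$.
Its designated slots are $k_1,k_2,k_3$.
\end{itemize}
Add $M-m$ plants with zero initial state. Then $N=zT$ and $H=T$.

\begin{lemma}\label{lemma:case}
These instances have the following properties.
\begin{enumerate}
\item[(a)] A plant has cost at most $CT^C$ if it receives its designated slots. So does a vertex plant that receives any $\nu$ slots in $[0,M)$. If the independence number of the graph is at least $q$, then $\Fopt\leq CzT^C$.
\item[(b)] Suppose that the independence number is at most $q-g$, where $g>0$. Let $G$ be the least integer with $g\nu^G>6zT$, and suppose that
\begin{equation}\label{eq:D}
D\triangleq\frac{T-M}{G}-\frac{\tau(G+1)}{2}-1\geq0.
\end{equation}
Then $\Fopt\geq z\rho^{2D}/(CT^C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:case}.
\end{proof}

\subsection{Duality Gap and Hardness}
We use one known fact from complexity theory.

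\begin{prop}[\cite{dinur,py,ak,ipz}]\label{prop:gap}
There is $\gamma>0$ for which the following problem is NP-hard and, under ETH, cannot be solved in time $2^{O(\sqrt m)}$. Given a graph with $m$ vertices and maximum degree at most three, and an integer $0\leq q\leq m$, distinguish independence number at least $q$ from independence number at most $q-\gamma m$.
\end{prop}
For the ETH statement, the sparsification lemma~\cite{ipz} reduces 3-SAT on $v$ variables to formulas of size $O(v)$. The PCP of~\cite{dinur} creates a constant gap at size $v(\ln v)^{O(1)}$, and the gap-preserving reductions of~\cite{py,ak} increase the size linearly.

\begin{thm}\label{thm:lower}
Let $\nu\geq4$, let $\rho>1$ be rational, and let $\epsilon\in(0,1/4]$. Consider instances with $N=zT$ copies of~\eqref{eq:plant}, where $h=T/H^\star\geq1+4\epsilon$.
\begin{enumerate}
\item[(a)] For all large $z$ and every such $T$, some instance has
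\begin{equation*}
\Fopt\geq z^{(h-1)/2-\epsilon h}\,\Frel>0.
\end{equation*}
\item[(b)] Let $z=z(T)\to\infty$ be computable in time polynomial in $T$, with $h\geq1+4\epsilon$ for all large $T$. Under ETH, no polynomial-time algorithm has ratio $z^{(h-1)/2-\epsilon h}$ on these instances. If $z(T)$ is polynomially bounded, ${\rm P}\neq{\rm NP}$ suffices.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{apx:lower}.
\end{proof}

The two theorems locate the critical number of channels.

\begin{cor}\label{cor}
Under Assumption~\ref{as:class}, there are $c,c_1>0$ such that, for large $N$, Algorithm~\ref{alg} with $\epsilon=1/4$ has ratio $1+N^{-c}$ on all instances with $z\geq c_1N/\ln^2N$, whatever the horizon. Under the assumptions of this section and ETH, for every $r>0$ there is $c_2>0$ such that no polynomial-time algorithm has ratio $N^r$ on all instances with $z\geq c_2N/\ln^2N$.
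\end{cor}
\begin{proof}
For large $c_1$ and $N$, \eqref{eq:H} gives $h\leq3/4$, and Theorem~\ref{thm:upper} applies. For the second claim, use Theorem~\ref{thm:lower}(b) with $\epsilon=1/4$ and $z(T)=2^{\lfloor s\sqrt T\rfloor}$, where $s>0$ is rational. Then $N=z^{1+o(1)}$ and $N/z=O(\ln^2N)$. Moreover, $h$ tends to a constant that is arbitrarily large when $s$ is small.
\end{proof}

\begin{remark}
For fixed $z$, including $z=1$, the reduction in Appendix~\ref{apx:lower} has $G=O(1)$ and $D=\Omega(T)$. It is then NP-hard to achieve ratio $e^{cN}$, for some $c>0$.
\end{remark}

\begin{remark}
The constant in~\eqref{eq:Hstar} is sharp as a function of $H$, and the lower bound has $H=T=N/z$. If only $N/z$ is prescribed and $T$ is arbitrary, the threshold is determined up to the factor $\nu(2n+1)$ in~\eqref{eq:H}. The results are asymptotic, and we have not optimized $z_0$ or the degree of the running time.
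\end{remark}

\section{Conclusion}
We studied the global approximability of collision-free scheduling for well-conditioned plants of bounded order on many channels. When the congestion length stays a fixed fraction below $\ln^2z/(4\ln\rho\ln\nu)$, slot prices are asymptotically exact and a nearly optimal schedule can be computed in polynomial time. For $\nu\geq4$ and the plant~\eqref{eq:plant}, both properties fail in the worst case above this length, the second under ETH, and the loss matches our upper bound in the exponent. Matching lower bounds for $\nu\in\{2,3\}$ remain open. So does the case of randomly perturbed initial states, since the hard instances depend on exact timing.

\appendices
\section{Proof of Lemma~\ref{lemma:sparse}}\label{apx:sparse}
We first show that every trajectory on the window satisfies
\begin{equation}\label{eq:boundary}
\max_k\|x_k\|\leq C\ell^n\big(\|x_t\|+\|x_{t+\ell}\|+\max_k\|u_k\|\big).
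\end{equation}
In unitary coordinates that make $A$ upper triangular, coordinate $j$ obeys $y^j_{k+1}=\lambda_jy^j_k+v^j_k$, where
$|v^j_k|\leq\kappa(\|u_k\|+\sum_{l>j}|y^l_k|)$.
Solve this recursion forward from $t$ if $|\lambda_j|\leq1$, and backward from $t+\ell$ otherwise. In both cases,
\begin{equation*}
\max_k|y^j_k|\leq\|x_t\|+\|x_{t+\ell}\|+\ell\max_k|v^j_k|.
\end{equation*}
Downward induction on $j$ proves~\eqref{eq:boundary}.

The inputs act on $x_{t+\ell}$ through the columns of $A^{t+\ell-1-k}B$, $k\in S$. Among these columns, choose a basis of their span with the largest volume, and let $\tilde S$ be the set of its slots. Then $|\tilde S|\leq n$, and $\tilde S$ does not depend on the trajectory. By Cramer's rule, every column is a combination of the basis with coefficients in $[-1,1]$. Hence the same final state is reached by an input supported on $\tilde S$ whose entries are at most $C\sum_k\|u_k\|$ in absolute value.

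Let $c$ be the original window cost. Then $\|x_t\|^2+\|x_{t+\ell}\|^2\leq\kappa c$ and $(\sum_k\|u_k\|)^2\leq\ell\kappa c$. Applying~\eqref{eq:boundary} to the new trajectory bounds its window cost by $C\ell^{2n+2}c$.

\section{Proof of Lemma~\ref{lemma:lp}}\label{apx:lp}
Fix a plant. For $\zeta\in\{0,1\}$, define the Riccati map $\mathcal R_\zeta$ by
\begin{multline*}
x'\mathcal R_\zeta(P)x=\min_u\big\{x'Qx+\zeta u'Ru\\
+(Ax+\zeta Bu)'P(Ax+\zeta Bu)\big\}.
\end{multline*}
The cost-to-go matrices of a set $S$ are $P_T(S)=Q$ and $P_t(S)=\mathcal R_{\zeta_t}(P_{t+1}(S))$, and $J(S)=x_0'P_0(S)x_0$. The definition shows that, for $c\geq1$,
\begin{equation}\label{eq:mono}
P\preceq c\tilde P\quad\Longrightarrow\quad\mathcal R_\zeta(P)\preceq c\,\mathcal R_\zeta(\tilde P).
\end{equation}

Call two matrices close if each is at most $1+\delta/T$ times the other in the semidefinite order. We build a layered graph. Layer $T$ is $\{Q\}$. Layer $t$ is a maximal subset, with no two members close, of the images of layer $t+1$ under $\mathcal R_0$ and $\mathcal R_1$. From each $P$ in layer $t+1$, draw one arc with label $\zeta$ to a member of layer $t$ that is close to $\mathcal R_\zeta(P)$. Sets $S$ correspond bijectively to paths from layer $T$ to layer $0$. By~\eqref{eq:mono}, if the path of $S$ ends at $P$, then $x_0'Px_0$ is within a factor $(1+\delta/T)^T\leq e^\delta$ of $J(S)$.

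By induction, every node of layer $t$ equals $P_t(S)$ exactly for some $S$. It is thus a Schur complement of the stacked quadratic form in the state and inputs, and has polynomial bit length. For $t<T$, Lemma~\ref{lemma:sparse} on $[t,T]$ gives
\begin{equation*}
\mu P_t(\tilde S)\preceq P_t(S)\preceq P_t(\tilde S),\qquad\mu=1/(CT^C),
\end{equation*}
and there are at most $(T+1)^n$ possible sets $\tilde S$. After congruence by $P_t(\tilde S)^{-1/2}$, the nodes sharing a given $\tilde S$ lie between $\mu I$ and $I$. Two such matrices at distance at most $\mu\delta/T$ are close. A grid argument therefore bounds their number by $(CT/(\mu\delta))^{n^2}$. Hence the graph has polynomial size and is constructed in polynomial time.

Augment each node with the number of labels $1$ used so far, and discard counts above $K$. Charge a terminal node $x_0'Px_0$ plus $\alpha$ times its count. Now minimize the total charge over unit flows, one for each plant, subject to a total flow of at most $z-K$ on the arcs with label $1$ of each slot. This linear program has polynomial size and value at most $e^\delta F$. Decomposing an optimal flow into paths gives a listed fractional schedule of true cost at most $e^{2\delta}F$.

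\section{Proof of Lemma~\ref{lemma:short}}\label{apx:short}
Start from an optimal fractional schedule, and attach to each realized set its optimal trajectory. If $H=T$, then (a) follows from Lemma~\ref{lemma:sparse} on $[0,T]$, and (b) needs no change. Otherwise $H=\nu r$ with $r=\lceil(2n+1)N/z\rceil$.

Fix $t\in[0,T-H]$. Declare some realizations \emph{eligible}, including all those with at least $2n$ transmissions from time $t$ on. The others will not be changed. In each eligible realization, replace the trajectory on $[t,t+H]$ by the one from Lemma~\ref{lemma:sparse}. The resulting loads $L_k$, $k\in[t,t+H)$, satisfy $L_k\leq z$ and $\sum_kL_k\leq2nN$.

Split the window into $r$ frames of $\nu$ slots. Let $\phi_j\geq0$ be $z$ minus the largest load in frame $j$. Then
\begin{equation*}
\Phi\triangleq\sum_j\phi_j\geq rz-2nN\geq N.
\end{equation*}
Each eligible realization picks frame $j$ with probability $\phi_j/\Phi$. It follows its new trajectory up to that frame, applies a burst there, and never transmits again. The bursts add at most $N\phi_j/\Phi\leq\phi_j$ to each load in frame $j$, so all loads remain at most $z$.

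An eligible realization now has at most $n+\nu\leq2n$ transmissions from time $t$ on. Its quadratic cost has grown by at most $CH^C$ times its original window cost on $[t,t+H]$.

For (a), take $t=0$ and let all nonempty sets be eligible. The penalties grow by a factor of at most $2n$.

For (b), nothing needs to be done if $T<K_0+H$. Otherwise, each stage cost occurs in at most $H+1$ of the windows with $t\in[0,K_0)$. Choose such a $t$ whose total expected window cost is at most $(H+1)\Frel/K_0$. Let exactly the realizations with at least $2n$ transmissions from $t$ on be eligible. No penalty increases, and every set has at most $t+2n$ elements.

\section{Proof of Lemma~\ref{lemma:free}}\label{apx:free}
Start from the schedule of Lemma~\ref{lemma:short}(a), with optimal trajectories. Lay out consecutive epochs $j=1,\dots,G$ from time zero. Epoch $j$ begins at $s_j$, and its length $D_j$ is the least multiple of $\nu$ strictly greater than $D+\tau(G-j)$. The lengths are nonincreasing, and $D_1/D_G\leq CG$. By~\eqref{eq:cover}, the first $G-1$ epochs cover $[0,H)$.

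Put $\sigma=\nu^{-G}D_G/D_1$, and define
\begin{equation}\label{eq:theta}
\theta_1=\sigma,\qquad\theta_{j+1}=\sigma+\nu\theta_jD_j/D_{j+1}.
\end{equation}
Then $\theta_jD_j=\sigma\sum_{l=1}^j\nu^{j-l}D_l\leq\sigma\nu^jD_1$, so
\begin{equation}\label{eq:thetabound}
\theta_j\leq\nu^{j-G}\leq1,\qquad\theta_j\rho^{2D_j}\leq\rho^{2\nu}\rho^{2D}.
\end{equation}

Mark each transmission in epoch $j$ independently with probability $\theta_j$. A plant without marks is unchanged. If its first mark is in slot $k$ of epoch $j$, it cancels that transmission and all later ones. It then draws $\xi$ uniformly from the real interval $(0,1)$ and applies a burst starting at
\begin{equation}\label{eq:start}
s_{j+1}+\nu\Big\lfloor\frac{(k-s_j+\xi)D_{j+1}}{\nu D_j}\Big\rfloor.
\end{equation}
The burst fills one of the $D_{j+1}/\nu$ frames of epoch $j+1$. It starts after $k$ and no later than $k+D_j+1$. Transmissions beyond the horizon are omitted. All sets now have at most $3n$ elements.

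\noindent\underline{\it Loads:} The surviving original transmissions contribute at most $(1-\theta_j)z$ to each slot of epoch $j$. The expected number of first marks in such a slot is at most $\theta_jz$. The values $k-s_j+\xi$ that~\eqref{eq:start} sends to a given frame form a real interval of length $\nu D_j/D_{j+1}$. Hence bursts contribute at most $\nu\theta_jzD_j/D_{j+1}$ to each slot of epoch $j+1$. By~\eqref{eq:theta}, every load is at most $(1-\sigma)z$, and $\sigma\geq\nu^{-G}/(CG)$.

\noindent\underline{\it Cost:} Condition on the original trajectory of a plant. By Remark~\ref{rk:burst}, a first mark in slot $k$ of epoch $j$ adds at most $CD_1^C\rho^{2D_j}\|x_k\|^2$ to its quadratic cost. This happens with probability at most $\theta_j$. By~\eqref{eq:thetabound}, the expected addition is at most $CD_1^C\rho^{2D}\sum_k\|x_k\|^2$, and the last sum is at most $\kappa$ times the original quadratic cost. The number of transmissions grows by a factor of at most $\nu$. Since $D_1\leq C(D+G)$, Lemma~\ref{lemma:short}(a) gives the stated bound.

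\section{Proof of Theorem~\ref{thm:upper}}\label{apx:upper}
By Lemmas~\ref{lemma:lp} and~\ref{lemma:round}, it suffices to exhibit a $K$-sparse fractional schedule with loads at most $z-K$ and small cost. The algorithm loses only a further factor $e^{2/z}$.

Put $\eta=\epsilon/10$ and $G=\lfloor(1-3\eta)\log_\nu z\rfloor$. For large $z$, we have $K\geq3n$ and
\begin{equation}\label{eq:G}
G-1\geq(1-4\eta)\log_\nu z,\qquad\frac{z\nu^{-G}}{CG}\geq Kz^\eta.
\end{equation}

\noindent\underline{\it Case 1:} $h\leq1-\epsilon$. By~\eqref{eq:G},
\begin{equation*}
\tau G(G-1)/2\geq(1-4\eta)^2H^\star\geq H,
\end{equation*}
so Lemma~\ref{lemma:free} applies with $D=0$. Use its schedule with probability $z^{-\eta}$. Otherwise use the schedule of Lemma~\ref{lemma:short}(b) with $K_0=\lceil K/2\rceil$. Since $H\leq C\ln^2z$, the mixture is $K$-sparse for large $z$. Its loads are at most $z-K$ by~\eqref{eq:G}, and its cost is at most $(1+C(\ln z)^Cz^{-\eta})\Frel$. After multiplication by $e^{2/z}$, this is at most $(1+z^{-\eta/2})\Frel$ for large $z$.

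\noindent\underline{\it Case 2:} $h>1-\epsilon$. Use the schedule of Lemma~\ref{lemma:free} with
\begin{equation*}
D=\max\{0,\ H/(G-1)-\tau G/2\}.
\end{equation*}
Since $2H\ln\rho\ln\nu=(h/2)\ln^2z$, \eqref{eq:G} gives
\begin{align*}
\frac{2D\ln\rho}{\ln z}&\leq\max\Big\{0,\ \frac{h}{2(1-4\eta)}-\frac{1-4\eta}{2}\Big\}\\
&\leq\frac{h-1}{2}+0.7\epsilon h.
\end{align*}
The last step uses $h>1-\epsilon\geq3/4$, which also makes the final expression positive. The remaining factor $Ce^{2/z}(H+D+G)^C$ is at most $(Ch\ln^2z)^C$. For large $z$, this is at most $z^{0.3\epsilon h}$, uniformly in $h\geq3/4$.

\section{Proof of Lemma~\ref{lemma:case}}\label{apx:case}
The entries of $w_k$ are polynomials in $k$ of degrees $\nu-1,\dots,0$, and
\begin{equation}\label{eq:voc}
\rho^{-t}U^{-t}x_t=x_0+\sum_{k\in S,\,k<t}\rho^{-(k+1)}w_ku_k.
\end{equation}

\noindent\underline{\it Part (a):} By~\eqref{eq:voc}, inputs of size at most $T^{2\nu}$ in the designated slots bring a plant to zero. By Lagrange interpolation, each $w_k$ with $k\in[0,M)$ is a combination of the vectors $w_s$ of any $\nu$ given slots in $[0,M)$, with coefficients at most $T^\nu$ in absolute value. Thus a vertex plant can also be brought to zero in any $\nu$ such slots, with inputs of size at most $CT^C$. In both cases $x_t=-\sum_{k\geq t}A^{t-k-1}Bu_k$. Since $\|A^{-j}\|\leq Cj^\nu$ for $j\geq1$, the cost is at most $CT^C$.

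Given an independent set of size $q$, let its vertex plants and all slot plants use their designated slots. One channel remains free in $M-3q=\nu(m-q)$ slots below $M$. Give $\nu$ of them to each other vertex plant. This schedule is feasible and costs at most $CzT^C$.

\noindent\underline{\it Part (b):} Fix an optimal schedule. Call a slot or vertex plant \emph{displaced} if it misses a designated slot. Let $b(t)$ be the number of displaced slot plants with designated slot below $t$. Let $p$ be the number of vertex plants that are not displaced. If two of these are adjacent, a slot plant of their common slot is displaced. Removing one end of each such edge leaves an independent set, so
\begin{equation}\label{eq:p}
p\leq q-g+b(M).
\end{equation}

\emph{Step 1: displaced plants need $\nu$ transmissions soon.}
Let $M\leq t\leq t+d\leq T$. There are $b(t)+m-p$ displaced plants whose designated slots are below $t$. Call one of them \emph{late} if it has fewer than $\nu$ transmissions before $t+d$. For a late plant with set $S$, the polynomial
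\begin{equation*}
\varphi(k)=\prod_{s\in S,\,s<t+d}(k-s)
\end{equation*}
has degree below $\nu$. Hence there is a row vector $y$ with $yw_k=\varphi(k)$ for all $k$ and $\|y\|\leq CT^\nu$. Multiplying~\eqref{eq:voc} by $y$ removes all inputs and gives
\begin{equation*}
\|x_{t+d}\|\geq\rho^{t+d}|yx_0|/(CT^{2\nu}).
\end{equation*}
For a slot plant with designated slot $k$, $\varphi(k)$ is a nonzero integer, so $|yx_0|\geq\rho^{-t}$. For a vertex plant,
\begin{equation*}
\rho^Myx_0=\varphi(k_1)+T^\nu\varphi(k_2)+T^{2\nu}\varphi(k_3).
\end{equation*}
The three values of $\varphi$ are integers of absolute value below $T^\nu$, and they are not all zero. Successive reduction modulo $T^\nu$ shows that the sum is nonzero. So again $|yx_0|\geq\rho^{-t}$. Each late plant therefore costs at least $\rho^{2d}/(CT^C)$, and the number $\Lambda$ of late plants satisfies
\begin{equation}\label{eq:late}
\Lambda\leq CT^C\rho^{-2d}\Fopt.
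\end{equation}

\emph{Step 2: displacements multiply.}
Count the transmissions in $[0,t+d)$. Slot plants that are not displaced make at least $z(t+d)-M-b(t+d)$ of them. Vertex plants that are not displaced make at least $3p$. Displaced plants make at least $\nu(b(t)+m-p-\Lambda)$. The total is at most $z(t+d)$. By the definition of $M$ and~\eqref{eq:p},
\begin{align*}
b(t+d)&\geq\nu b(t)+(\nu-3)(q-p)-\nu\Lambda\\
&\geq\nu b(t)-(\nu-3)(b(M)-g)-\nu\Lambda.
\end{align*}
With $Y(t)\triangleq b(t)-\frac{\nu-3}{\nu-1}(b(M)-g)$, this reads
\begin{equation}\label{eq:Y}
Y(t+d)\geq\nu\,(Y(t)-\Lambda).
\end{equation}
Since $\nu\geq4$, we have $Y(M)\geq g/3$. Since $b(t)\leq zT-M$ and $g\leq m\leq M$, we also have $Y(t)\leq zT$.

\emph{Step 3: the chain reaction runs out of plants.}
Put $t_0=M$ and $t_{j+1}=t_j+d_j$, where $d_j=\lceil D+\tau(G-j)\rceil$ for $0\leq j<G$. By~\eqref{eq:D}, $t_G\leq T$. Also $\rho^{-2d_j}\leq\rho^{-2D}\nu^{j-G}$. Iterating~\eqref{eq:Y} and using~\eqref{eq:late}, we obtain
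\begin{equation*}
zT\geq Y(t_G)\geq g\nu^G/3-G\,CT^C\rho^{-2D}\Fopt.
\end{equation*}
Finally, $g\nu^G/3>2zT$, and $G\leq T$ by~\eqref{eq:D}. Hence $\Fopt\geq z\rho^{2D}/(CT^C)$.

\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}
Both parts use instances with $M\leq\epsilon T$ and $c_\epsilon T\leq g\leq T$, where $c_\epsilon>0$ is independent of $z$ and $T$. For these, $G=\log_\nu z+O(1)$, and~\eqref{eq:D} gives
\begin{equation*}
\frac{2D\ln\rho}{\ln z}\geq\frac{(1-\epsilon)h-1}{2}-o(1)\,h,
\end{equation*}
where $o(1)\to0$ as $z\to\infty$, uniformly in $h\geq1$. Since $(1-2\epsilon)(1+4\epsilon)\geq1$, we have $(1-\epsilon)h-1\geq\epsilon h$. Thus $D\geq0$ for large $z$. Moreover, $T=hH^\star$ implies $CT^C\leq z^{o(1)h}$. Consequently, for large $z$,
\begin{equation}\label{eq:sep}
\frac{z\rho^{2D}}{CT^C}\geq2\,z^{(h-1)/2-\epsilon h}\cdot CzT^C.
\end{equation}

\noindent\underline{\it Part (a):} Let $m=4\lfloor\epsilon T/(4\nu)\rfloor$, and take $m/4$ disjoint complete graphs on four vertices. Put $q=m/2$ and $g=m/4$. Lemma~\ref{lemma:case}(b) bounds $\Fopt$ from below by the left side of~\eqref{eq:sep}.

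The edges occupy $3m/2$ slots, which leaves $\nu m/2$ slots in $[0,M)$. Pair the vertex plants and give each pair $\nu$ of the remaining slots. Let each vertex plant use its triple with probability $1/2$ and the slots of its pair otherwise. The vertex plants then contribute load one to each slot below $M$. Let all slot plants use their designated slots. This fractional schedule has loads equal to $z$, so Lemma~\ref{lemma:case}(a) gives $\Frel\leq CzT^C$. Also $\Frel>0$, since some initial states are nonzero. Now~\eqref{eq:sep} proves the claim.

\noindent\underline{\it Part (b):} Given an instance of Proposition~\ref{prop:gap}, put $T=\lceil1/\epsilon\rceil\nu m$, $z=z(T)$ and $g=\gamma m$. By Lemma~\ref{lemma:case} and~\eqref{eq:sep}, the cost returned by an algorithm with the stated ratio distinguishes the two cases for large $m$. The condition $h\geq1$ gives $z\leq e^{C\sqrt T}$. The instance can therefore be built, and the algorithm run, in time $2^{O(\sqrt m)}$, which contradicts ETH. If $z(T)$ is polynomially bounded, the whole procedure takes polynomial time, which gives ${\rm P}={\rm NP}$.

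\end{document}
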